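# Maximal Learning Machines Without Locking Sequences

Claude

*Autonomous unpublished manuscript*

Osherson, Stob, and Weinstein showed that the finite languages form the only text-identifiable collection with no text-identifiable proper extension. We give a short proof from the definitions. The simplification comes from enlarging a collection by a finite language instead of an infinite one.

## SECTION 1: INTRODUCTION

A learning machine has some claim to be called ideal if no other machine learns all that it learns and more. The central result of Osherson, Stob, and Weinstein (1982, Proposition 2) is that, in Gold's (1967) paradigm of learning from text, such a machine learns the finite languages and nothing else.¹

Their proof starts from an infinite language in the given collection. It obtains a "locking sequence" for that language from a lemma of Blum and Blum (1975), deletes a number lying outside the sequence, and edits the learner's conjectures to accommodate the resulting language. All three steps can be omitted. A finite language can be added to *any* learnable collection, with no information about how the learner behaves. A maximal collection therefore includes every finite language, and a few lines show that it can include no other.

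The two devices we use are old. One is Gold's diagonal text, which we construct in full. The other is to handle a special case until the data exclude it and then defer to the given machine, as Osherson et al. (1982, Proposition 6) do for informants. Our contribution is to observe that these two suffice.²

The paper is arranged as follows. Section 2 gives the definitions. Section 3 proves the theorem and compares the proof with the original. Section 4, on which the proof does not depend, recovers the further results that Osherson et al. draw from locking sequences. Section 5 is a summary.

> ¹ For related questions about classes of functions, see Case and Fulk (1999) and Jain, Kötzing, and Stephan (2012). For maximal families under finite identification, see de Jongh and Vargas Sandoval (2019).
>
> ² The 1982 proof is the only published proof of the theorem that we have located. We recall that the statement reappears as an exercise on "saturated" collections in Osherson, Stob, and Weinstein (1986), but have not been able to consult that source or a solution. An argument as elementary as the present one may be known informally.

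## SECTION 2: TEXT-IDENTIFICATION

This section fixes terminology, following Osherson et al. (1982).

### 2.1 Languages and Texts

A *language* is a recursively enumerable subset of the set N of natural numbers. A *positive test* for L is a program that accepts exactly the members of L. We write 𝓕 for the collection of finite languages. For D ∈ 𝓕, let [D] be the positive test that looks up its input in the increasing list of members of D.

A *text* for L is an infinite sequence whose set of terms is L. (The empty language has no text, so the conditions below hold for it vacuously.) The set of terms of a finite sequence s is written Rng(s).

### 2.2 Identification and Maximality

A *learning machine* is a partial computable function from finite sequences to positive tests. A machine M *converges* to p on a text if it is defined on every initial segment of the text and has value p on all but finitely many. M *text-identifies* a collection 𝓛 if, on each text for each L ∈ 𝓛, it converges to a positive test for L. We shorten "text-identify" to "identify." For example, the machine s ↦ [Rng(s)] identifies 𝓕.

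A collection is *maximal* if some machine identifies it and no machine identifies a proper superset of it.

## SECTION 3: MAXIMAL TEXT-IDENTIFICATION

In this section we prove the theorem together with its converse.

### 3.1 The Theorem

**Proposition 1 (Osherson, Stob, & Weinstein, 1982).** A collection of languages is maximal if and only if it is 𝓕.

*Proof.* Let M identify 𝓛.

(a) *For every finite D, the collection 𝓛 ∪ {D} is identifiable.* Define

$$
M'(s)=\begin{cases}[\mathrm{Rng}(s)] & \text{if } \mathrm{Rng}(s)\subseteq D,\\ M(s) & \text{otherwise.}\end{cases}
$$

Consider a text for L ∈ 𝓛 ∪ {D}. If L ⊆ D, the first clause always applies, and M′ converges to [L]. Otherwise L ∈ 𝓛, so M and M′ are defined throughout the text, and they agree once a number outside D has appeared. In both cases M′ converges to a positive test for L.

(b) *If 𝓕 ⊆ 𝓛, then 𝓛 = 𝓕.* Let L = {a₀, a₁, …} be an infinite language. For n = 0, 1, … in turn, present aₙ to M one or more times, until M conjectures a finite language. Each stage ends, since otherwise M would fail on a text for the finite language {a₀, …, aₙ}. The result is a text for L on which M is wrong infinitely often. Hence L ∉ 𝓛.

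If 𝓛 is maximal, then 𝓕 ⊆ 𝓛 by (a), and so 𝓛 = 𝓕 by (b). Conversely, 𝓕 is identifiable, and by (b) no proper superset of it is. □

### 3.2 Comparison with the Original Proof

Step (b) is Gold's theorem, which the original proof cites in addition to the lemma of Blum and Blum. Some argument against identifiability is unavoidable, since either direction of Proposition 1 implies that the collection of all languages is not identifiable. The rest of the original proof, including that lemma, is replaced by (a).

The replacement also avoids a difficulty. To add L − {p} to 𝓛, the original machine deletes p from the language conjectured by M for as long as p has not appeared. But the locking sequence controls M only on texts that begin with it, and other texts can defeat the construction.

For example, let M(s) be a fixed positive test for N if Rng(s) contains every number below the first term of s, and let M(s) = [∅] otherwise. This machine identifies {N}. Whichever p is chosen, M conjectures ∅ throughout any text for N − {p} that begins with p + 1, and so does the edited machine.

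The original construction can be repaired by waiting for all terms of the locking sequence to appear and then placing that sequence in front of the data. No such step is needed in (a).

## SECTION 4: FURTHER RESULTS

In this section we adapt the two steps of the proof to some neighboring questions.

### 4.1 Adding Infinite Languages

The original proof aims to add an infinite language, and its footnote 7 asserts that infinitely many languages can be added at once. Neither claim is part of the theorem, but both follow from the next proposition.

**Proposition 2.** Let 𝓛 be identifiable and include an infinite language L. Then there is an infinite collection 𝓒 of infinite recursive languages, disjoint from 𝓛, such that 𝓛 ∪ 𝓒 is identifiable.

*Proof.* Let M identify 𝓛. We use the "tell-tale" form of Gold's argument, due to Angluin (1980).

*Lemma.* There is a finite T ⊆ L such that no H ∈ 𝓛 satisfies T ⊆ H ⊊ L.

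*Proof of the Lemma.* Suppose not, and write L = {a₀, a₁, …}. At stage n, present aₙ, and choose H ∈ 𝓛 with H ⊊ L that contains every number presented so far. Then continue with a text for H until M conjectures H. Each stage ends because M identifies H. We obtain a text for L on which M is wrong infinitely often, a contradiction.

Now choose an infinite recursive R with T ⊆ R ⊊ L. For instance, fix p ∈ L − T, effectively enumerate L − {p}, keep the numbers that exceed all earlier ones, and adjoin T. Put

𝓒 = {R − {x} : x ∈ R − T}.

By the lemma, 𝓒 is disjoint from 𝓛. Let q(x) be a positive test for R − {x}, computed from x, and define

$$
M'(s)=\begin{cases}q(\min(R-\mathrm{Rng}(s))) & \text{if } T\subseteq \mathrm{Rng}(s)\subseteq R,\\ M(s) & \text{otherwise.}\end{cases}
$$

If H ∈ 𝓛, then T ⊈ H or H ⊈ R. So on a text for H, the machine M′ is always defined and eventually agrees with M.

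On a text for R − {x} ∈ 𝓒, the first clause eventually applies forever, with value q(x). Here too M′ is always defined, since each initial segment extends to a text for L and so lies in the domain of M. □

### 4.2 Reliable Machines

A machine is *reliable* if, on a text for a language, it never converges to a positive test for a different language. The following result is the only other use of locking sequences in Osherson et al. (1982), where it is Proposition 4.

**Proposition 3.** No reliable machine identifies an infinite language.

*Proof.* Suppose that M is reliable and identifies the infinite language L = {a₀, a₁, …}. Then M is defined on every finite sequence drawn from L. For each n in turn, present aₙ one or more times, until M changes its conjecture or announces a positive test that is not for L. If some stage never ended, M would converge to a positive test for L on a text for a finite language, contrary to reliability. So every stage ends, and M fails on the resulting text for L, a contradiction. □

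### 4.3 Other Criteria of Success

The proof of Proposition 1 applies equally to noncomputable learners. It also applies if success requires only that all but finitely many conjectures be for the target language, or for finite variants of it.³ For in (a), M′ either converges to an exact answer or eventually copies M. In (b), a finite variant of a finite language is finite, and no finite language is a finite variant of L. Thus 𝓕 is the only maximal collection under these criteria as well.

> ³ Criteria of this kind are studied by Osherson and Weinstein (1982).

## SECTION 5: CONCLUSION

Table I compares the two proofs of the theorem. The saving comes from the choice of language to be added. An infinite language must be chosen to suit the given collection, whereas any finite language will do.

**TABLE I**
*Ingredients of the Two Proofs*

| Ingredient | Osherson et al. (1982) | Section 3.1 |
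|---|---|---|
| Gold's theorem | Cited | Proved in (b) |
| Locking-sequence lemma | Cited | Not used |
| Language added | Chosen using a locking sequence | Any finite language |
| Conjectures of the given machine | Edited as programs | Passed on unchanged |
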